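# How Small Can the Training Samples Be in Causation Classification with Noisy Labels?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In causation classification via kernel embeddings, a classifier is trained on $n$ pairs of variables, each with $m$ measurements and a noisy label, and is applied to a new pair with $N$ measurements. We determine how small $m$ can be. Consider finite classes of degree-$d$ polynomial classifiers of the embedding, a strictly positive definite kernel on an infinite space, known class-conditional noise, and a fixed target for the worst-case excess 0-1 risk. The smallest adequate $m$ has order
$$\max\big\{N^{d/(d+1)},\ N/(\log \kappa n)^{1/d}\big\},$$
provided the effective number of labels $\kappa n$ exceeds a constant times the squared logarithm of the class size. The lower bound covers all prediction rules, including those that retrain with the new sample. For Gaussian kernel expansions with an unrestricted number of terms, $m\ge N$ is necessary. The upper bound rests on a distribution-free extrapolation theorem for U-statistics.

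**Key words:** causation learning, kernel mean embedding, label noise, minimax lower bound, two-stage sampling, U-statistic.

## 1. Introduction

Lopez-Paz et al. (2015) treat the question of whether one variable causes another as a supervised learning problem. A sample from each pair is represented by its empirical kernel mean embedding, and a classifier is trained on these embeddings. Hu and Yi (in press) extend this approach to mislabeled pairs. Their Theorem 5 bounds the excess risk of a corrected classifier. The bound contains a term of order $\sqrt{(\log n)/m}$, inflated by a factor that depends on the noise.

That theorem concerns a classifier that receives the exact embedding of the new pair. The prediction step in their Section 2.2 receives only a finite sample, and their discussion asks whether retraining with this sample could help. We study the 0-1 risk of that prediction step. If the new pair has $N$ measurements, training samples of size $N$ clearly suffice. We ask how far below $N$ they can go.

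We answer this question by (1) proving a lower bound for all prediction rules, (2) showing that the distribution function of any U-statistic of $N$ observations can be estimated with uniformly small bias from far fewer observations, and (3) deriving a matching upper bound. With unlimited labels, linear classifiers need order $N^{1/2}$ measurements per pair, quadratic ones need $N^{2/3}$, and cubic ones need $N^{3/4}$.

Szabó et al. (2016), Bachoc et al. (2023) and Fiedler (2026) give sufficient sample sizes when the test distribution is known exactly. The lower bound of Lopez-Paz et al. (2015) concerns the error of the empirical embedding, not the risk of a classifier. The closest statistical results concern binomial counts. As reported by Lin et al. (2026, Section 6), Zhang et al. showed in 2026 that the chance of a success in $N$ trials is consistently estimable from $n$ counts of $m$ trials if and only if $N=o(m\min\{m,\log n\})$. This corresponds to $d=1$ with binary measurements. Related logarithmic gains appear in Orlitsky, Suresh and Wu (2016) and Vinayak et al. (2019).

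The exponent $d/(d+1)$ is familiar in quantum computing. The algorithm of Ambainis (2007) detects a marked $d$-tuple with $O(N^{d/(d+1)})$ queries. By Beals et al. (2001), it yields a nearly unbiased estimator for that particular event. Our upper bound covers thresholds of arbitrary signed sums over $d$-tuples. Belovs and Špalek (2013) prove a matching quantum lower bound, but such bounds do not rule out statistical estimators. That requires a bound on polynomial degree, which Aaronson and Shi (2004) provide for $d=2$. To our knowledge, the general upper bound for $d\ge2$ and the sharp lower bound for $d\ge3$ are new.

Section 2 sets out the framework. Section 3 gives the lower bound, Section 4 the correction method, and Section 5 the optimal sample size. Section 6 discusses limitations. All proofs are in the supplementary material, which follows the references.

## 2. Learning Framework

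### 2.1 Notation and Data Format

Let $k$ be a bounded continuous kernel on a separable space $\mathcal Z$, with reproducing kernel Hilbert space $\mathcal H_k$. The pairs $(P_i,l_i)$, $i=1,\dots,n$, are drawn independently from a mother distribution $\mathcal M$. Here $P_i$ is a law on $\mathcal Z$ and $l_i\in\{-1,1\}$ is the causal label. Given $(P_i,l_i)$, the sample $\mathcal S_i$ consists of $m$ independent draws from $P_i$. We observe $\mathcal S_i$ and a noisy label $l_i^*$. We use two conditions.

**(C1).** Given $l_i$, the label $l_i^*$ is independent of $(P_i,\mathcal S_i)$. The probabilities $p^*_{\pm1}=\mathbb P(l_i^*=\pm1\mid l_i=\pm1)$ are known, and $p_1^*+p_{-1}^*\ne1$.

**(C2).** $\mathcal Z$ is infinite and $k$ is strictly positive definite.

Condition (C1) is the instance-independent form of model (4.9) of Hu and Yi. Condition (C2) holds for the Gaussian kernel and is needed only for lower bounds. Put
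$$\alpha=p_1^*+p_{-1}^*-1,\qquad \beta=p_1^*-p_{-1}^*,\qquad \kappa=\frac{\alpha^2}{1-\beta^2}.$$
Then $\mathbb E(l_i^*\mid l_i)=\beta+\alpha l_i$, and $\kappa=1$ for clean labels.

### 2.2 Prediction Rules and Risk

A new pair $(P,l)\sim\mathcal M$ comes with a sample $\widetilde{\mathcal S}$ of $N$ independent draws from $P$. Let $\tilde\mu=N^{-1}\sum_{z\in\widetilde{\mathcal S}}k(z,\cdot)$. With $\mathrm{sign}(0)=1$, the risk of $f:\mathcal H_k\to\mathbb R$ is
$$R_N(f)=\mathbb P\{\mathrm{sign}f(\tilde\mu)\neq l\}.$$
A *prediction rule* $\hat g$ is any measurable, possibly randomized, map from the training data and $\widetilde{\mathcal S}$ to $\{-1,1\}$. We write $R_N(\hat g)$ for its error probability given the training data.

A functional has *degree at most $d$* if $f(\mu)=\sum_{j=0}^dA_j(\mu,\dots,\mu)$ for bounded $j$-linear forms $A_j$. Logistic regression has $d=1$. Thresholding the distance to a reference embedding has $d=2$. A support vector machine with a polynomial kernel has the degree of that kernel.

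## 3. Impact of Small Training Samples

**Theorem 1.** *Assume (C1) and (C2). Let $d\ge1$ and $0<\epsilon\le1/4$. There is $c=c(d,\epsilon)>0$ with the following property. For each $N\ge d$ there is a functional $f$ of degree at most $d$, and for each $m$ there are mother distributions $\mathcal M_\pm$, such that $l$ is a function of $P$, $R_N(\pm f)\le\epsilon$ under $\mathcal M_\pm$, and for every $n$ and every prediction rule $\hat g$:*

*(a).* $\displaystyle\max_\pm\mathbb E_\pm R_N(\hat g)\ge\tfrac12-3\sqrt{\kappa n}\,\exp\{-c(N/m)^d\}$;

*(b).* $\displaystyle\max_\pm\mathbb E_\pm R_N(\hat g)\ge\tfrac12$ *if* $m^{d+1}\le cN^d$.

*Furthermore:*

*(c). For each $N\ge2$ there are a finite expansion $f(\mu)=\sum_jw_j\exp(-\|\mu-\mu_j\|^2)$ and mother distributions with the same two properties, such that $\max_\pm\mathbb E_\pm R_N(\hat g)\ge1/2$ for every $m<N$, every $n$ and every $\hat g$.*

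The proof is in Section S1.1. In (b) and (c), one of two known classifiers is almost always right, yet no amount of training data reveals which. This remains true for clean labels. The law of $P$ is the same under $\mathcal M_+$ and $\mathcal M_-$, so additional unlabeled pairs do not help. Part (c) concerns the type of discriminant function used in the support vector machine of Hu and Yi.

## 4. Correcting for Sample Size and Mislabeling

For a symmetric measurable $h:\mathcal Z^d\to\mathbb R$ and $x\in\mathcal Z^N$, let
$$U(x)=\sum_{E\subseteq[N],\,|E|=d}h(x_E),\qquad [N]=\{1,\dots,N\}.$$

**Theorem 2.** *For $d\ge1$ and $0<\epsilon<1$ there is $\Lambda=\Lambda(d,\epsilon)$ with the following property. If $N\ge d$ and $m^{d+1}\ge\Lambda N^d$, then for every $h$ there is a measurable $\psi:\mathcal Z^m\to\mathbb R$ such that*
$$|\psi|\le\exp\{\Lambda(N/m)^d\}\qquad\text{and}\qquad\sup_P\Big|\int\psi\,dP^{\otimes m}-P^{\otimes N}(U\ge0)\Big|\le\epsilon .$$

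The proof is in Sections S1.2 to S1.6. The supremum is over all laws $P$. No moment, margin or continuity condition is imposed, so $U$ may be degenerate, heavy-tailed, or have an atom at zero.

If $f$ has degree at most $d$, then $f(\tilde\mu)$ is a symmetric sum of terms, each involving at most $d$ measurements. Spreading each term evenly over the $d$-sets that contain its indices puts $f(\tilde\mu)$ in the form $U$. Let $\psi_f$ be the function given by Theorem 2. For a finite class $\mathcal F$, define
$$\hat f\in\operatorname*{argmax}_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\frac{l_i^*-\beta}{\alpha}\,\psi_f(\mathcal S_i).$$
The first factor is the unbiased label correction of Natarajan et al. (2013), which also underlies the method of Hu and Yi.

**Theorem 3.** *Assume (C1). Let $\mathcal F$ be a finite class of functionals of degree at most $d$, and let $N,m,\epsilon,\Lambda$ be as in Theorem 2. For every $\mathcal M$,*
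$$\mathbb E R_N(\hat f)-\min_{f\in\mathcal F}R_N(f)\le2\epsilon+8\exp\{\Lambda(N/m)^d\}\sqrt{\frac{\log(2|\mathcal F|)}{\kappa n}}.$$

The proof is in Section S1.7. The class need not contain a Bayes classifier.

## 5. Optimal Training Sample Size

Let $m^*$ be the smallest $m$ with the following property. For every class $\mathcal F$ of at most $F$ functionals of degree at most $d$, some rule satisfies $\mathbb E R_N(\hat g)\le\min_{\mathcal F}R_N(f)+\epsilon$ for all $\mathcal M$.

**Theorem 4.** *Assume (C1) and (C2). Let $0<\epsilon\le1/4$, $F\ge2$, $N\ge d$ and $\kappa n\ge(16/\epsilon)^4\log^2(2F)$. Then, up to factors depending only on $d$ and $\epsilon$,*
$$m^*\asymp\max\Big\{N^{d/(d+1)},\ \frac{N}{(\log\kappa n)^{1/d}}\Big\}.$$

The proof is in Section S1.7. In this range, more labeled pairs reduce the number of measurements needed per pair, and mislabeling enters only inside a logarithm. The reduction ends when $\log\kappa n$ reaches order $N^{d/(d+1)}$.

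The upper bound does not use the new sample in training, whereas the lower bound allows any use of it. Retraining with the new sample therefore cannot improve the worst-case order of $m^*$.

## 6. Discussion

The order in Theorem 4 is sharp in $N$, $n$ and the noise level. We have not determined its dependence on $\epsilon$ or $d$, and our constants are large. The estimator establishes a statistical limit and is not offered as a practical algorithm.

The upper bound needs known noise probabilities and a finite class, such as a parametric class with coefficients of finite precision. The lower bound uses artificial distributions on large finite sets. Structural assumptions, such as additive noise models, or a fixed margin may permit smaller samples, and retraining may be useful in such settings.

## References

Aaronson, S. and Y. Shi (2004). Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM 51*, 595–605.

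Ambainis, A. (2007). Quantum walk algorithm for element distinctness. *SIAM Journal on Computing 37*, 210–239.

Bachoc, F., L. Béthune, A. González-Sanz, and J.-M. Loubes (2023). Improved learning theory for kernel distribution regression with two-stage sampling. arXiv:2308.14335.

Beals, R., H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf (2001). Quantum lower bounds by polynomials. *Journal of the ACM 48*, 778–797.

Belovs, A. and R. Špalek (2013). Adversary lower bound for the k-sum problem. In *Innovations in Theoretical Computer Science*.

Cook, J. R. and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association 89*, 1314–1328.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Diakonikolas, I., R. A. Servedio, L.-Y. Tan, and A. Wan (2014). A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. *Theory of Computing 10*, 27–53.

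Duffield, N., C. Lund, and M. Thorup (2007). Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM 54*(6).

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society 51*, 898–902.

Fiedler, C. (2026). Statistical learning theory for distributional classification. arXiv:2601.14818.

Hu, P. and G. Y. Yi (in press). Addressing label noise in causation classification via kernel embeddings. *Statistica Sinica*. doi:10.5705/ss.202023.0202.

Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity 23*, 151–175.

Lin, W., R. He, P. Liang, and J. Chen (2026). Estimating majority-vote accuracy and other threshold metrics from few answers: minimax rates. arXiv:2612.48663.

Lopez-Paz, D., K. Muandet, B. Schölkopf, and I. Tolstikhin (2015). Towards a learning theory of cause-effect inference. In *International Conference on Machine Learning*, pp. 1452–1461.

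Natarajan, N., I. S. Dhillon, P. Ravikumar, and A. Tewari (2013). Learning with noisy labels. In *Advances in Neural Information Processing Systems*, Volume 26.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Orlitsky, A., A. T. Suresh, and Y. Wu (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences 113*, 13283–13288.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Szabó, Z., B. K. Sriperumbudur, B. Póczos, and A. Gretton (2016). Learning theory for distribution regression. *Journal of Machine Learning Research 17*, 5272–5311.

Vinayak, R. K., W. Kong, G. Valiant, and S. M. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

## Supplementary Material

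We use two published inequalities.

*Hypercontractivity* (O'Donnell 2014, Chapter 10). Let $g$ be a polynomial of degree at most $d$ in independent two-valued variables whose atoms have probability at least $1/K$. Then
$$\mathbb Eg^4\le(9K)^d(\mathbb Eg^2)^2.\tag{S.1}$$

*Jackson–Favard inequality* (DeVore and Lorentz 1993, Chapter 7). For $r\ge1$, a smooth $2\pi$-periodic function $G$ is uniformly within $\frac\pi2(D+1)^{-r}\|G^{(r)}\|_\infty$ of a trigonometric polynomial of degree at most $D$.

For a signed measure, $\|\cdot\|$ is the total absolute mass. For a random variable, it is the $L^2$ norm.

### S1.1 Proof of Theorem 1

**Step 1: reduction to a signed measure.** All laws below live on one finite subset of $\mathcal Z$, and $f$ does not vanish at the embedding of any $N$ points of that subset. Let $t_f(P)=\mathbb E\{\mathrm{sign}f(\tilde\mu)\mid P\}$. For a finitely supported signed measure $\nu$ on laws, put $\nu^{(m)}=\int P^{\otimes m}d\nu(P)$. Suppose that
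$$\|\nu\|\le2+\epsilon,\qquad\int t_f\,d\nu\ge2-3\epsilon.\tag{S.2}$$
In particular $\|\nu\|\ge1$. Under $\mathcal M_\pm$, draw $P$ from $|\nu|/\|\nu\|$ and set $l=\pm\mathrm{sign}\,\nu(\{P\})$. Then
$$R_N(\pm f)=\tfrac12\Big(1-\int t_f\,d\nu/\|\nu\|\Big)\le\epsilon.$$

One observation $(\mathcal S,l^*)$ has mass function
$$p_\pm=\{(1+\beta l^*)|\nu|^{(m)}\pm\alpha l^*\nu^{(m)}\}/(2\|\nu\|).$$
Since $|\nu^{(m)}|\le|\nu|^{(m)}$,
$$\sum(\sqrt{p_+}-\sqrt{p_-})^2\le\sum\frac{(p_+-p_-)^2}{p_++p_-}\le2\kappa\|\nu^{(m)}\|.$$
Squared Hellinger distance is subadditive over products. Hence the two laws of the training data are within total variation distance $(2\kappa n\|\nu^{(m)}\|)^{1/2}$. For fixed training data, the risks of $\hat g$ under $\mathcal M_+$ and $\mathcal M_-$ sum to one. Therefore
$$\max_\pm\mathbb E_\pm R_N(\hat g)\ge\tfrac12-\tfrac12\big(2\kappa n\|\nu^{(m)}\|\big)^{1/2}.\tag{S.3}$$

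**Step 2: a hidden hypergraph.** We use parity secret sharing. Take $R=\lceil N^2/\epsilon\rceil$ vertices. A *symbol* consists of a vertex and one bit for each $d$-set of vertices containing it. Identify the symbols with distinct points of $\mathcal Z$. Call a $d$-tuple of symbols *marked* if its vertices form a $d$-set $E$ and its $d$ bits for $E$ have odd sum.

By (C2), there are bounded linear functionals $\pi_z$ with $\pi_z(k(z',\cdot))=I\{z=z'\}$ for all symbols $z,z'$. Define
$$f(\mu)=\sum_{(z_1,\dots,z_d)\text{ marked}}\pi_{z_1}(\mu)\cdots\pi_{z_d}(\mu)-\frac1{2N^d}.$$
Then $f(\tilde\mu)>0$ if the new sample contains a marked tuple, and $f(\tilde\mu)<0$ otherwise.

For $\theta\in[0,1]$, generate a random law $P$ as follows. Independently for each $d$-set, draw a Bernoulli$(\theta)$ parity, and give its vertices uniformly random bits with that parity. Let $P$ be uniform on the resulting $R$ symbols, and let $\mathcal Q_\theta$ be the distribution of $P$.

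Put $\theta_0=\min\{1,\log(2/\epsilon)/\binom Nd\}$. The new sample has distinct vertices with probability at least $1-\epsilon/2$. Given this, under $\mathcal Q_{\theta_0}$ it contains a marked tuple with probability at least $1-\epsilon/2$. Thus
$$\int t_f\,d\mathcal Q_0=-1,\qquad\int t_f\,d\mathcal Q_{\theta_0}\ge1-2\epsilon.$$
So (S.2) holds whenever $\|\nu-(\mathcal Q_{\theta_0}-\mathcal Q_0)\|\le\epsilon$.

Any proper subset of the bits for a $d$-set is uniform, whatever the parity. A sample of size $m$ covers at most $m^d$ such sets completely. Hence $\mathcal Q_\theta^{(m)}$ is obtained from $m^d$ independent Bernoulli$(\theta)$ variables by a randomization that does not depend on $\theta$.

**Step 3: approximate matching.** Let $D=\lfloor\{\epsilon/(16\theta_0)\}^{1/2}\rfloor$. Let $L_0,\dots,L_D$ be the Lagrange polynomials for the nodes $u_0=0$ and $u_j=j^2/D^2$, $1\le j\le D$. For $j\ge1$ we have $\theta_0\le u_1$, so
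$$|L_j(\theta_0)|\le\frac{\theta_0}{u_j}\prod_{i\ge1,\,i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{\theta_0D^2}{j^2}\cdot\frac{2(D!)^2}{(D-j)!(D+j)!}\le\frac{\epsilon}{8j^2}.$$
Set $\nu=\mathcal Q_{\theta_0}-\sum_{j=0}^DL_j(\theta_0)\mathcal Q_{u_j}$. Since $\sum_jL_j=1$, this is within $\epsilon/2$ of $\mathcal Q_{\theta_0}-\mathcal Q_0$. The underlying combination of values of $\theta$ has absolute weight at most 3 and annihilates polynomials of degree at most $D$.

Let $|\phi|\le1$ on $\mathcal Z^m$, and let $G(v)=\int\phi\,d\mathcal Q_\theta^{(m)}$ with $\theta=(1+\cos v)/2$. This is an even trigonometric polynomial. By Step 2, for complex $v$,
$$|G(v)|\le(|\theta|+|1-\theta|)^{m^d}=\cosh(\operatorname{Im}v)^{m^d}\le\exp\{m^d(\operatorname{Im}v)^2/2\}.$$
Cauchy's estimate with radius $(r/m^d)^{1/2}$ gives $\|G^{(r)}\|_\infty\le(erm^d)^{r/2}$.

Take $r=\lfloor(D+1)^2/(e^3m^d)\rfloor$. Apply the Jackson–Favard inequality and take even parts. Then $G$ is within $\frac\pi2e^{-r}$ of a polynomial in $\theta$ of degree at most $D$. For $r=0$ this is trivial. Since $(D+1)^2\ge\epsilon(N/d)^d/\{16\log(2/\epsilon)\}$, we obtain
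$$\|\nu^{(m)}\|\le15\exp\{-c_1(N/m)^d\}\tag{S.4}$$
with $c_1=c_1(d,\epsilon)>0$. Together with (S.3), this proves (a).

**Step 4: exact matching.** For $z\in\mathcal Z^m$ and nonempty $T\subseteq[m]$, let $P_T$ be the empirical law of $(z_i)_{i\in T}$. By inclusion–exclusion, the symmetrization of the point mass at $z$ equals
$$\frac1{m!}\sum_T(-1)^{m-|T|}|T|^mP_T^{\otimes m}.$$
The coefficients have absolute sum at most $2^mm^m/m!\le(2e)^m$. Since $\nu^{(m)}$ is symmetric, there is a finitely supported $\nu_1$ with $\nu_1^{(m)}=\nu^{(m)}$ and $\|\nu_1\|\le(2e)^m\|\nu^{(m)}\|$.

If $m^{d+1}\le cN^d$, then $(N/m)^d\ge m/c$. For small $c$, (S.4) gives $\|\nu_1\|\le\epsilon/2$. Then $\nu-\nu_1$ satisfies (S.2) and $(\nu-\nu_1)^{(m)}=0$. This proves (b).

**Step 5: Gaussian expansions.** Use Step 2 with $d=N$, and take $\nu=\mathcal Q_1-\mathcal Q_0$. Then (S.2) holds. Also $\nu^{(m)}=0$ for $m<N$, because no $N$-set is completely covered. There are finitely many possible embeddings $\mu_j$ of the new sample, and the matrix $\exp(-\|\mu_i-\mu_j\|^2)$ is nonsingular. So a Gaussian expansion agrees with $f$ at all of them. This proves (c). ∎

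### S1.2 Relative Stability of Polynomials

The proof of Theorem 2 first shows that $U(x)$ is usually stable once a bounded number of observations are held fixed. It then finds the sign of $U(x)$ by a procedure using many independent subsamples. Finally, it replaces these by heavily overlapping subsamples, at the price of signed weights.

The first lemma is a qualitative relative of known sensitivity bounds for polynomial threshold functions (see Kane 2014). Its proof uses the chain argument of Erdős (1945).

**Lemma S1.** *For $d\ge0$ and $\epsilon>0$ there is $B_0$ such that the following holds for $B\ge B_0$. Let $g$ have degree at most $d$ on $\{0,1\}^B$. Let $\sigma$ be a uniform vertex and $\sigma'$ a uniform neighbor of $\sigma$. Then*
$$\mathbb P\{|g(\sigma')-g(\sigma)|>\epsilon|g(\sigma)|\}\le\epsilon.$$

*Proof.* We use induction on $d$. The case $d=0$ is trivial. Fix $M$ with $2(4/\epsilon+1)/\sqrt M\le\epsilon/2$. Consider the subcube through $\sigma$ spanned by $M$ distinct random directions. We may choose $\sigma'$ along a uniform one of these directions.

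Call the subcube *regular* if each of the $M$ discrete derivatives of $g$ either vanishes on it, or has constant sign and varies by a factor of at most 2 on it. Each derivative has degree at most $d-1$. Apply the induction hypothesis, with tolerance $\epsilon'$, to each derivative along each directed edge in another direction. There are at most $M^22^M$ such events. If $(1+\epsilon')^M\le2$ and $M^22^M\epsilon'\le\epsilon/2$, the subcube is regular with probability at least $1-\epsilon/2$ for large $B$.

Condition on a regular subcube, in which $\sigma$ is uniform. Order the directions so that the minimum absolute derivatives satisfy $s_1\ge\dots\ge s_M$. The event in the lemma can occur in direction $j$ only if $s_j>0$ and $|g(\sigma)|<2s_j/\epsilon$.

Fix the coordinates after $j$, and orient the first $j$ so that $g$ increases. Each maximal chain contains at most $4/\epsilon+1$ such vertices. By the LYM inequality, their probability is at most $(4/\epsilon+1)/\sqrt j$. The average over $j\le M$ is at most $\epsilon/2$. ∎

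### S1.3 A Bounded Number of Exceptional Observations

Let $x_1,\dots,x_N$ and *anchors* $a_1,\dots,a_d$ be independent draws from $P$. For $S\subseteq[N]$ with $|S|\le d$, let $\bar h(S)$ be the average of $h(x_S,a_T)$ over $T\subseteq[d]$ with $|T|=d-|S|$. Define a multilinear polynomial $Q$ and coefficients $c_I$ by
$$Q(\zeta)=\sum_{|E|=d}\sum_{S\subseteq E}\bar h(S)\prod_{i\in S}\zeta_i\prod_{i\in E\setminus S}(1-\zeta_i)=\sum_{|I|\le d}c_I\prod_{i\in I}(\zeta_i-1).$$
Then $c_\emptyset=U(x)$. Evaluating $Q(\zeta)$ requires only the anchors and those $x_i$ with $\zeta_i\ne0$.

The next lemma plays the role of the regularity lemma of Diakonikolas et al. (2014), for an arbitrary law $P$.

**Lemma S2.** *There is an integer $L=L(d,\epsilon)$ such that, with probability at least $1-\epsilon$, some $J\subseteq[N]$ satisfies*
$$|J|\le L,\qquad\sum_{I\ne\emptyset,\ I\cap J=\emptyset}c_I^2\le L\,U(x)^2.\tag{S.5}$$

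*Proof.* Let $x'$ be an independent copy of $x$. Let $x^I$ be $x$ with the coordinates in $I$ taken from $x'$. For $v\in\mathcal Z^{|I|}$, put
$$\nabla_I(v)=\sum_{I'\subseteq I}(-1)^{|I'|}U(x^{I'}),\quad\text{evaluated at }x'_I=v.$$
Only the terms of $U$ with $E\supseteq I$ survive in this sum. Also,
$$c_I=\sum_{E\supseteq I}\sum_{I'\subseteq I}(-1)^{|I'|}\bar h(E\setminus I').$$
Hence $c_I$ is the average of $\nabla_I(v)$ over ordered tuples $v$ of distinct anchors.

**Step 1: a random block.** Put $\epsilon_1=\epsilon/(12\cdot18^d)$ and choose $2B\ge B_0(d,\epsilon_1)$. Assign the indices independently and uniformly to blocks $R_1,\dots,R_{2B}$, and let $R=R_1\cup R_2$.

Choosing between $x$ and $x'$ on each block makes $U$ a polynomial of degree at most $d$ on $\{0,1\}^{2B}$. Lemma S1 and exchangeability give
$$\mathbb P\{|U(x^{R_1})|>2|U(x)|\}\le\epsilon_1.$$

Let $\Sigma^2$ be the average of $U(x^I)^2$ over all $I\subseteq R$. Given $(x,x',R)$, the set $R_1$ is a uniform subset of $R$. If $\Sigma>0$, then (S.1) and the Paley–Zygmund inequality show that $|U(x^{R_1})|>\Sigma/2$ with conditional probability at least $18^{-d}/2$. Hence
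$$\mathbb P\{\Sigma>4|U(x)|\}\le2\cdot18^d\epsilon_1.$$

Swapping $x_i$ and $x'_i$ on a uniform subset of $R$ preserves both the joint law and $\Sigma$. Let $\hat u(S)$ be the Fourier coefficients of $I\mapsto U(x^I)$ on the subsets of $R$. The average of $\sum_{I\subseteq R}\nabla_I(x_I')^2$ over these swaps is $\sum_S5^{|S|}\hat u(S)^2\le5^d\Sigma^2$. By Markov's inequality, with $C=16\cdot5^d/\epsilon_1$,
$$\sum_{I\subseteq R}\nabla_I(x'_I)^2\le C\,U(x)^2\tag{S.6}$$
fails with probability at most $3\cdot18^d\epsilon_1=\epsilon/4$.

Call $x$ *good* if (S.6) has conditional probability at least $1/2$ given $x$. Then $x$ is good with probability at least $1-\epsilon/2$.

**Step 2: from a random block to all indices.** Fix a good $x$ and $1\le s\le d$. For $v\in\mathcal Z^s$, go through the $s$-sets $I$ in a fixed order. Give each the largest weight
$$w(I,v)\le\nabla_I(v)^2/U(x)^2$$
that keeps every load $\sum_{I\ni i}w(I,v)$ at most 1. Here $0/0=0$, and a positive number divided by zero is infinite.

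Let $\tau(v)=\sum_Iw(I,v)$, and let $J(v)$ be the set of indices with final load 1. Sets avoiding $J(v)$ received their full weight. Therefore
$$|J(v)|\le d\,\tau(v),\qquad\sum_{|I|=s,\ I\cap J(v)=\emptyset}\nabla_I(v)^2\le\tau(v)U(x)^2.\tag{S.7}$$

Let $Y=\sum_{I\subseteq R,\,|I|=s}w(I,x'_I)$. Its mean is $B^{-s}\mathbb E\tau(v)$, where $v\sim P^{\otimes s}$. Terms with disjoint index sets are independent.

For a fixed $I$, group the sets $I'$ meeting $I$ according to which positions of $I'$ are occupied by which elements of $I$. There are at most $(d+1)^d$ groups. Within a group, the sets share an index, and the vectors $x'_{I'}$ have the same conditional law given $x'_I$. The load constraint thus bounds the sum of $\mathbb E\{w(I',x'_{I'})\mid x'_I\}$ over the group by 1. It follows that
$$\operatorname{Var}Y\le(d+1)^d\,\mathbb EY.$$

Goodness gives $\mathbb P(Y\le C)\ge1/2$. Chebyshev's inequality then forces $\mathbb EY\le\max\{2C,8(d+1)^d\}$. So $\mathbb E\tau(v)$ is bounded in terms of $d$ and $\epsilon$.

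Now sum $\tau(v)$ over all ordered tuples of distinct anchors, of all lengths. By Markov's inequality, this sum is at most a constant depending on $d$ and $\epsilon$, with probability at least $1-\epsilon/2$. Let $J$ be the union of the corresponding sets $J(v)$. Then (S.7) and Jensen's inequality give (S.5). ∎

### S1.4 An Ideal Procedure

Fix $x$ and the anchors, and write $U=U(x)$. For $K\ge2$, let $\xi$ have $N$ independent coordinates, each equal to $K$ with probability $1/K$ and to 0 otherwise. For $A\subseteq[N]$, let $V_A(\xi)$ be $Q(\xi)$ with the coordinates in $A$ set to 1. Then
$$\mathbb EV_A=U,\qquad\|V_A\|^2=\sum_{I\cap A=\emptyset}(K-1)^{|I|}c_I^2.\tag{S.8}$$

We define two operations. Each uses a fresh Poisson$(\rho)$ number of independent copies $\xi^{(j)}$ of $\xi$. The random keys in the first are those of priority sampling (Duffield, Lund and Thorup 2007).

- **MAX$(A)$.** Give each copy the key $V_A(\xi^{(j)})^2/u_j$, with $u_j$ independent and uniform on $(0,1)$. Return the copy with the largest key, together with that key. If no key is positive, return the zero vector and the key 0.
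- **SIGN$(A,M)$.** Put $\tilde V=V_A\,I\{|V_A|\le M\}$. Return $I\{MZ+\sum_j\tilde V(\xi^{(j)})\ge0\}$, where $Z$ is an independent standard normal variable.

The procedure starts with $A=\emptyset$. It calls MAX$(A)$ a total of $L$ times, each time adding the support of the returned vector to $A$. It then calls MAX$(A)$ once more, obtains a key $M^2$, and returns SIGN$(A,M)$.

**Lemma S3.** *There is $C_0=C_0(d,L,\epsilon)$ such that, if $K\ge C_0$, $\rho=C_0K^d$ and (S.5) holds, the procedure returns $I\{U\ge0\}$ with probability at least $1-\epsilon$.*

*Proof.* Put $\vartheta=\epsilon/(3L+3)$ and $C_1=4(1+L)/\vartheta^2$. Take
$$C_0=\max\{8L/\vartheta^2,\ 2\cdot9^d/\vartheta,\ 3C_1/\vartheta^2\}.$$
Call $A$ *settled* if $\|V_A\|^2\le C_1K^dU^2$. By (S.8), supersets of settled sets are settled. By (S.5),
$$\|V_{A\cup J}\|^2\le(1+L)K^dU^2,$$
so every superset of $J$ is settled.

**Unsettled sets.** Suppose $A$ is not settled. Let $\Omega_0$ be the event that $\xi$ vanishes on $J\setminus A$, so that $\mathbb P(\Omega_0^c)\le L/K\le1/2$.

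Given the coordinates outside $J\setminus A$, the difference $V'=V_A-V_{A\cup J}$ has mean zero and is constant on $\Omega_0$. The Cauchy–Schwarz inequality gives
$$\mathbb E(V'^2;\Omega_0)\le\frac{\mathbb P(\Omega_0^c)}{\mathbb P(\Omega_0)}\|V'\|^2\le\frac{2L}K\|V_A\|^2.$$
Consequently,
$$\mathbb E(V_A^2;\Omega_0)\le\{2(1+L)/C_1+4L/K\}\|V_A\|^2\le\vartheta^2\|V_A\|^2.$$

A key exceeds $s>0$ with probability $q(s)=\mathbb E\min(1,V_A^2/s)$. Take $s=\vartheta\rho\|V_A\|^2$. The expected number of keys above $s$ from copies in $\Omega_0$ is at most $\vartheta$. By (S.1) and $\min(1,z)\ge z-z^2$, the total expected number is
$$\rho q(s)\ge\frac1\vartheta\Big\{1-\frac{(9K)^d}{\vartheta\rho}\Big\}\ge\frac1{2\vartheta}.$$
Thus MAX adds a new element of $J$ to $A$, except with probability at most $\vartheta+e^{-1/(2\vartheta)}\le3\vartheta$. After $L$ calls, $A$ is settled with probability at least $1-3L\vartheta$.

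**Settled sets.** Suppose $A$ is settled. If $U=0$, then $V_A\equiv0$ and the output is 1, as required.

Let $U\neq0$, and put $q(0)=\mathbb P(V_A\ne0)$. The largest key satisfies
$$\mathbb P(M^2>\rho\|V_A\|^2/\vartheta)\le\vartheta,\qquad\mathbb P\{\rho q(M^2)>1/\vartheta\}\le e^{-1/\vartheta}\le\vartheta.$$
Fix $M$ outside these two events. Then $\mathbb P(|V_A|>M)\le q(M^2)\le1/(\vartheta\rho)$.

By Cauchy–Schwarz, the mean of the sum in SIGN is within $(\rho/\vartheta)^{1/2}\|V_A\|$ of $\rho U$. Its variance is at most $M^2+\rho\|V_A\|^2\le2\rho\|V_A\|^2/\vartheta$. So the output is wrong with probability at most $3\|V_A\|^2/(\vartheta\rho U^2)\le\vartheta$.

The total failure probability is at most $3(L+1)\vartheta=\epsilon$. ∎

### S1.5 Replacing Independent Subsamples by a Slow Chain

The ideal procedure may read all of $x$. To avoid this, we borrow from Ambainis (2007) the idea of changing a subsample slowly. We then extrapolate in the speed, in the spirit of simulation-extrapolation (Cook and Stefanski 1994). Complex analysis is used for related extrapolation problems by Polyanskiy and Wu (2019).

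Let $(\xi_u)_{0\le u\le1}$ be the stationary chain in which each coordinate of $\xi$ is resampled independently at rate $t$. A *chain sample of speed $t$* consists of its states $\xi^{(j)}$ at the points of an independent Poisson process of rate $\rho$.

For a complex function $y$ of $\xi$ with $|y|\le1$, let $G_y(t)=\mathbb E\prod_jy(\xi^{(j)})$ for such a sample. Put
$$W=\rho(1-y),\qquad\lambda=\mathbb E\operatorname{Re}W,\qquad\chi(\lambda)=\min(\lambda^{1/2},\lambda^{-2}).$$
For independent copies, the corresponding expected product is $e^{-\mathbb EW}$.

**Lemma S4.** *For $0<\delta<1$ there is $C_\delta$ with the following property. For each $\rho\ge1$ there are finitely many speeds $t_j\in(0,1]$ and real weights $\gamma_j$, with $\sum_j\gamma_j=1$ and $\sum_j|\gamma_j|\le e^{C_\delta\rho}$, such that for all $N$, $K$ and $y$,*
$$\Big|\sum_j\gamma_jG_y(t_j)-e^{-\mathbb EW}\Big|\le\delta\chi(\lambda).$$

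*Proof.* **Step 1: complex speeds.** Let $\Delta=\sum_i(\mathrm{Id}-\mathbb E_i)$, where $\mathbb E_i$ averages over coordinate $i$. This operator is self-adjoint and $\langle\phi,\Delta\phi\rangle\ge\|\phi^\perp\|^2$, where $\phi^\perp=\phi-\mathbb E\phi$.

Put $\phi_u=e^{-u(t\Delta+W)}1$. The Feynman–Kac formula gives $G_y(t)=\mathbb E\phi_1$. Since the state space is finite, this extends $G_y$ to an entire function. For $b=\operatorname{Re}t>0$,
$$\frac{d}{du}\|\phi_u\|^2\le-2b\|\phi_u^\perp\|^2-2\mathbb E(\operatorname{Re}W\,|\phi_u|^2).\tag{S.9}$$
Thus $\int_0^1\|\phi_u^\perp\|^2du\le1/(2b)$. Moreover,
$$\frac d{du}\mathbb E\phi_u=-\mathbb EW\,\mathbb E\phi_u-\mathbb E(W\phi_u^\perp),$$
and $\|W\|^2\le2\rho\lambda$ because $|y|\le1$. Solving this scalar equation gives $|G_y(t)-e^{-\mathbb EW}|\le(\rho\lambda/b)^{1/2}$.

For any $\phi$, the bounds $0\le\operatorname{Re}W\le2\rho$ and $|\mathbb E\phi|^2\le2|\phi|^2+2|\phi^\perp|^2$ give
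$$\lambda\|\phi\|^2=\lambda|\mathbb E\phi|^2+\lambda\|\phi^\perp\|^2\le2\mathbb E(\operatorname{Re}W\,|\phi|^2)+6\rho\|\phi^\perp\|^2.$$
So (S.9) implies $\|\phi_1\|\le\exp\{-\lambda/(2+6\rho/b)\}$. Together,
$$|G_y(t)-e^{-\mathbb EW}|\le\min\Big[(\rho\lambda/b)^{1/2},\ 2\exp\Big\{-\frac{\lambda}{2+6\rho/b}\Big\}\Big].\tag{S.10}$$

For $0<\eta\le1/4$, define $H(z)=G_y\{\rho/(z+\eta)\}-e^{-\mathbb EW}$. On $\operatorname{Re}z\ge0$ we have $\rho/b\le|1+z|^2/\eta$. Hence (S.10) gives
$$|H(z)|\le256\,\eta^{-2}|1+z|^4\chi(\lambda).\tag{S.11}$$
It also gives $|H(\eta)|\le\min\{(2\eta\lambda)^{1/2},2e^{-\lambda/5}\}$. Fix $\eta$, depending only on $\delta$, so that this is at most $\delta\chi(\lambda)/4$ for all $\lambda$.

**Step 2: interpolation.** Put $z_j=\rho(1+j/D)$ for $j=1,\dots,D$, and let $\Pi(z)=\prod_j(z-z_j)/(z+z_j)$. Suppose $g$ is analytic near the closed right half-plane and $|g|\le1$ on it. Integrate
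$$\frac{g(z)}{\Pi(z)}\cdot\frac{2\eta}{z^2-\eta^2}$$
along the imaginary axis, where $|\Pi|=1$. The integrand is $O(|z|^{-2})$ at infinity, so its residues in the right half-plane have a sum of modulus at most 1. This gives
$$\Big|g(\eta)-\sum_jb_jg(z_j)\Big|\le|\Pi(\eta)|\le e^{-D\eta/\rho},\qquad b_j=-\frac{2\eta\,\Pi(\eta)}{(z_j^2-\eta^2)\Pi'(z_j)}.\tag{S.12}$$
The spacing of the nodes gives
$$|\Pi'(z_j)|^{-1}\le\frac{2z_j(4D)^{D-1}}{(j-1)!(D-j)!}.$$
Hence $\sum_j|b_j|\le2(8D)^{D-1}/(D-1)!\le(8e)^D$.

Choose $D\le C'_\delta\rho$ with $4096\,\eta^{-2}e^{-D\eta/\rho}\le\delta/4$. Put $\gamma_j'=b_j\{(1+\eta)/(1+z_j)\}^4$. Apply (S.12) to $H(z)/(1+z)^4$, scaled according to (S.11), and also to $(1+z)^{-4}$. This yields
$$\Big|\sum_j\gamma'_jH(z_j)\Big|\le\delta\chi(\lambda)/2,\qquad\Big|\sum_j\gamma'_j-1\Big|\le\frac12.$$
The lemma follows with $\gamma_j=\gamma_j'/\sum_i\gamma_i'$ and $t_j=\rho/(z_j+\eta)$. ∎

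### S1.6 Proof of Theorem 2

It suffices to obtain error $4\epsilon$. If $m\ge N$, take $\psi=I\{U\ge0\}$ on the first $N$ observations. Otherwise, take $L$ and $C_0$ from Lemmas S2 and S3, and set
$$K=\max\{C_0,6e^3(L+2)\}\,N/m,\qquad\rho=C_0K^d.$$
For every $P$, the expected output of the ideal procedure is within $2\epsilon$ of $P^{\otimes N}(U\ge0)$.

Let $\Gamma=\sum_j|\gamma_j|$. A *weighted chain sample* is generated by choosing $j$ with probability $|\gamma_j|/\Gamma$, drawing a chain sample of speed $t_j$, and attaching the weight $\Gamma\,\mathrm{sign}(\gamma_j)$. We replace each operation by a version based on such a sample. The error bounds below hold for all $x$, anchors, $A$ and $M$.

**Replacing MAX.** Let $(\xi,T)$ be one copy with its key. On $\{T>0\}$, the output law of MAX has density $\rho e^{-\rho q(T)}$ with respect to the law of $(\xi,T)$.

Draw one candidate $(\xi,T)$ and an independent weighted chain sample. If $T>0$, put $y=1-\min(1,V_A^2/T)$ and let
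$$w=\rho\,\Gamma\,\mathrm{sign}(\gamma_j)\prod_iy(\xi^{(i)}).$$
If $T=0$, let $w=0$. Return $(\xi,T)$ with weight $w$ and the zero output with weight $1-w$.

For this $y$ we have $\mathbb EW=\lambda=\rho q(T)$. Positive keys have no atoms, so on $\{T>0\}$ the law of $q(T)$ is Lebesgue measure on $(0,q(0))$. By Lemma S4, the resulting signed output law differs from the ideal one in norm by at most $2\delta\int_0^\infty\chi(\lambda)d\lambda\le4\delta$.

**Replacing SIGN.** Use a weighted chain sample in place of the independent copies. If $M=0$, there is no error, since $\sum_j\gamma_j=1$.

If $M>0$, apply Lemma S4 with $y=e^{i\omega\tilde V}$. Both signed laws of the sum have total mass one. Fourier inversion bounds the difference between their distribution functions by
$$\frac\delta{2\pi}\int e^{-M^2\omega^2/2}\,\chi\{\lambda(\omega)\}\frac{d\omega}{|\omega|},\qquad\lambda(\omega)=\rho\,\mathbb E(1-\cos\omega\tilde V).$$
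For $|\omega|\le1/M$, the value $\lambda(\omega)$ lies between $\rho\omega^2\|\tilde V\|^2/3$ and $\rho\omega^2\|\tilde V\|^2/2$. Since $\int_0^\infty\chi(\lambda)d\lambda/\lambda<\infty$, this part of the integral is bounded by an absolute constant. So is the remaining part, because $\chi\le1$.

**Composition.** Each of the $L+2$ operations is now a signed kernel within $C\delta$ of a probability kernel, where $C$ is absolute. Their composition changes the expected output by at most $(1+C\delta)^{L+2}-1$. Choose $\delta$ so that this is at most $\epsilon$.

Draw the auxiliary variables for the $L+2$ calls in advance, independently of each other and of the data. Let $\Psi$ be the sum, over the two branches of each MAX call, of the product of all weights and the final output. Then
$$|\mathbb E\Psi-P^{\otimes N}(U\ge0)|\le3\epsilon,\qquad|\Psi|\le(1+2\rho\Gamma)^{L+2}\le\exp\{C_2(N/m)^d\},$$
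with $C_2=C_2(d,\epsilon)$.

**Counting observations.** Call an index *touched* if its coordinate is nonzero in a candidate or at some time in one of the chains. The variable $\Psi$ uses only the anchors and the touched $x_i$. The touched set does not depend on the data.

Given the speeds, indices are touched independently. Each is touched with probability at most $3(L+2)/K$, because all speeds are at most 1. The expected number touched is at most $m/(2e^3)$. By Chernoff's bound, more than $m/2$ are touched with probability at most $e^{-m}$. Set $\Psi=0$ on that event.

The hypothesis gives $m\ge\Lambda(N/m)^d\ge\Lambda$. Take $\Lambda\ge\max\{2C_2,\,2d,\,2\log(1/\epsilon)\}$. The truncation then changes the mean by at most $e^{-m/2}\le\epsilon$, and at most $m/2+d\le m$ observations are needed.

Supply the anchors and the touched coordinates from the given sample of size $m$. Averaging over the auxiliary variables gives $\psi$. ∎

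### S1.7 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Put $\tilde l=(l^*-\beta)/\alpha$. By (C1), $\mathbb E(\tilde l\mid l,P,\mathcal S)=l$. Direct calculation gives
$$\mathbb E(\tilde l^2\mid l=1)+\mathbb E(\tilde l^2\mid l=-1)=2/\kappa,$$
so $\mathbb E\tilde l^2\le2/\kappa$. Also,
$$R_N(f)=\mathbb P(l=1)-\mathbb E[\,l\,I\{f(\tilde\mu)\ge0\}].$$
By Theorem 2, applied conditionally on $(P,l)$, the last expectation is within $\epsilon$ of $\mathbb E\{\tilde l\psi_f(\mathcal S)\}$.

Let $\bar\psi=\exp\{\Lambda(N/m)^d\}$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\max_{f\in\mathcal F}\Big|\frac1n\sum_i\tilde l_i\psi_f(\mathcal S_i)-\mathbb E\{\tilde l\psi_f(\mathcal S)\}\Big|\le\frac{2\bar\psi}n\,\mathbb E\Big\{2\log(2|\mathcal F|)\sum_i\tilde l_i^2\Big\}^{1/2}\le4\bar\psi\sqrt{\frac{\log(2|\mathcal F|)}{\kappa n}}.$$
The expected excess risk of $\hat f$ is at most $2\epsilon$ plus twice this quantity. ∎

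*Proof of Theorem 4.* For the upper bound, apply Theorem 3 with $\epsilon/4$ in place of $\epsilon$. Suppose $m^{d+1}\ge\Lambda N^d$ and $\Lambda(N/m)^d\le\frac14\log\kappa n$. Then the excess risk is at most
$$\epsilon/2+8(\kappa n)^{-1/4}\sqrt{\log(2F)}\le\epsilon.$$

For the lower bound, apply Theorem 1 with $1/8$ in place of $\epsilon$, and take $\mathcal F=\{f,-f\}$. Suppose $m^{d+1}\le cN^d$ or $c(N/m)^d\ge\log\kappa n$. Then every rule has excess risk at least
$$\tfrac12-3(\kappa n)^{-1/2}-\tfrac18>\tfrac14\ge\epsilon$$
under one of the two mother distributions. ∎
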